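# The Expressive Power of Supermodular Linear Recourse in Two-Stage Distributionally Robust Optimization

Claude

*Autonomous unpublished manuscript*

In this paper, we ask which cost functions a supermodular second-stage linear program can represent or approximate when its size is unrestricted. We work on compact boxes with $n$ uncertain parameters. We show that a continuous cost is a uniform limit of such second-stage costs if and only if it is convex and its distributional Hessian in the uncertainty is completely positive. Consequently, all continuous convex supermodular costs can be approximated if and only if $n\le 4$. We then study the matrix condition of Long, Qi and Zhang, which guarantees supermodularity for all cost vectors and right-hand sides. For $n\le2$ and a fixed first-stage decision, every supermodular second-stage linear program has a reformulation that satisfies this condition. For every $n\ge 3$, there is one whose cost cannot even be approximated by programs that satisfy it. As an application, we give a Gaussian ambiguity set in which one distribution is the worst case for every finite supermodular linear recourse, but not for every convex supermodular cost.

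*Key words*: two-stage optimization; distributionally robust optimization; supermodularity; completely positive matrices; extended formulations

## 1. Introduction

In a two-stage model, the decision maker commits to a decision, observes the uncertainty, and then pays the optimal value of a recourse problem. The recourse problem is usually a linear program. For convex costs this loses little, since every continuous convex function on a box is a uniform limit of optimal value functions of linear programs.

In distributionally robust optimization (DRO), tractability often requires more than convexity. Long et al. (2024) show that if the second-stage cost is supermodular in the uncertainty, then the problem with mean, support and mean absolute deviation information has an exact reformulation of polynomial size. They also characterize the constraint matrices that yield supermodularity for every cost vector and right-hand side. We call their characterization the *matrix condition*. Two questions follow. Can every convex supermodular cost be approximated by a supermodular linear recourse? And can every supermodular linear recourse be reformulated so that the matrix condition holds?

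The literature on parametric optimization starts from a formulation and asks whether its value is supermodular. Gale and Politof (1981) and Granot and Veinott (1985) treat network flows, Topkis (1998) treats lattice constraints, and Chen et al. (2021) give necessary and sufficient conditions for maximization problems. Zhou et al. (2026) specialize such conditions to network interdiction. Our questions start from the function and range over all its formulations. To our knowledge, they have not been studied.

Several works are close to the first question. Baldwin and Klemperer (2019) characterize complementarity among indivisible goods by the directions in which the gradient of a polyhedral function jumps. Choné and Le Meur (2001) observe that restricting such directions constrains the Hessian of any limit, so that convex finite elements can fail to converge. Arlotto and Scarsini (2009) use functions with completely positive Hessians to define a stochastic order. Our necessary condition combines the first two ideas. The main work is the converse, which shows that there is no other obstruction.

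For the second question, the closest result is that of Živný et al. (2009), who show that some submodular set functions cannot be expressed by graph cuts with auxiliary variables. Our obstruction covers all real matrices that satisfy the matrix condition, whether or not they come from networks. Borgwardt and Brugger (2022) study whether a polyhedron inherits its circuits from an extended formulation. Our question concerns instead the existence of an extended formulation whose circuits all project into a prescribed double cone.

We make three contributions.

1. On a compact box, we characterize the uniform limits of supermodular linear recourse costs, jointly in the first-stage decision and the uncertainty. They are the continuous convex functions with completely positive curvature in the uncertainty.
2. These limits exhaust the continuous convex supermodular costs exactly when $n\le4$. For $n=5$, there is a cost whose Jensen gaps no such limit matches within any constant factor.
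3. The matrix condition loses no costs when $n\le 2$ and the first-stage decision is fixed. For $n\geq3$, it implies a seven-point inequality that a supermodular linear program with eight constraints violates.

Section 2 gives the characterization and Section 3 compares it with convex supermodularity. Section 4 treats the matrix condition, Section 5 gives an application, and Section 6 concludes. All proofs are in the appendix.

**Notation and convention:** We write $[K]=\{1,\dots,K\}$ and $s^+=\max\{s,0\}$. The componentwise minimum and maximum are $\wedge$ and $\vee$, and $f$ is supermodular if $f(z)+f(z')\le f(z\wedge z')+f(z\vee z')$ for all $z,z'$. A vector $d$ is *of one sign* if $d\ge0$ or $d\le0$. The closed convex cone $\mathcal{CP}_n$ of *completely positive* matrices consists of the finite sums of matrices $dd^\top$ with $d\in\mathbb R^n_+$. A symmetric matrix $M$ is *copositive* if $d^\top Md\ge0$ for all $d\ge0$. In that case $\langle M,H\rangle=\operatorname{tr}(MH)\ge 0$ for all $H\in\mathcal{CP}_n$. A *test function* is a nonnegative smooth function with compact support in the interior of the domain. Norms of vectors are Euclidean unless indicated. Norms and closures of functions are uniform.

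## 2. Limits of supermodular second-stage costs

### 2.1. Model

For a first-stage decision $x\in\mathbb R^l$ and an uncertainty realization $z\in\mathbb R^n$, consider the second-stage cost

$$
g(x,z)=\min\{\,b^\top y \mid Wx+Uy\ge Vz+v^0\,\},\tag{1}
$$

where $U\in\mathbb R^{r\times m}$ and $V\in\mathbb R^{r\times n}$. The sizes $r$ and $m$ are unrestricted. Let $\mathcal X\subset\mathbb R^l$ and $\mathcal Z\subset\mathbb R^n$ be compact boxes with nonempty interior. We write $\mathcal D=\mathcal X\times\mathcal Z$, $w=(x,z)$ and $N=l+n$. We allow $l=0$, which represents a fixed first-stage decision.

Long et al. (2024, Theorem 2) prove that (1) is supermodular in $z$ for all $x$, $b$ and $v^0$ if and only if $(U,V)$ satisfies the following.

**Matrix condition.** Either $\operatorname{rank}U=r$, or the following holds for every row set $\mathcal I$ with $|\mathcal I|=\operatorname{rank}U+1$ and $\operatorname{rank}U_{\mathcal I}=\operatorname{rank}U$. If $\beta\ge0$ and $V_{\mathcal I}\beta$ lies in the column space of $U_{\mathcal I}$, then so does $\beta_iV_{\mathcal I}e_i$ for every $i\in[n]$.

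A *circuit* is a nonzero vector of $\ker U^\top$ with minimal support. We use the condition in the following form.

**Lemma 1.** *The matrix condition holds if and only if $V^\top\eta$ is of one sign for every circuit $\eta$.*

We compare three classes of real-valued functions on $\mathcal D$.

- $\mathcal C$ consists of the continuous convex functions that are supermodular in $z$ for every $x$.
- $\mathcal L$ consists of the members of $\mathcal C$ that can be written as (1).
- $\mathcal S$ consists of the functions that can be written as (1) with $(U,V)$ satisfying the matrix condition.

Thus $\mathcal S\subseteq\mathcal L\subseteq\mathcal C$. Our two questions ask whether these inclusions become equalities after taking closures.

### 2.2. A necessary condition

The finite functions of the form (1) on $\mathcal D$ are the *polyhedral* functions, that is, the maxima of finitely many affine functions. Such a function divides $\mathcal D$ into maximal full-dimensional cells on which it is affine. A *crease* is an $(N-1)$-dimensional intersection $F$ of two cells. Its *jump* $d_F$ is the difference of the two gradients.

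**Lemma 2.** *For every polyhedral $g$ and every test function $\varphi$,*

$$
\int g\,\nabla^2\varphi=\sum_{F}\frac{d_Fd_F^\top}{\|d_F\|}\int_F\varphi .\tag{2}
$$

*Moreover, $g\in\mathcal L$ if and only if the $z$-part of every jump is of one sign.*

The second statement is the real-valued form of the criterion for complements in Baldwin and Klemperer (2019).

For a smooth convex function, supermodularity only requires the Hessian in $z$ to have nonnegative entries. A polyhedral function carries its curvature in rank-one pieces at different locations, and each piece must be nonnegative on its own. This suggests a stronger property.

**Definition 1.** *A continuous function $f$ on $\mathcal D$ has completely positive curvature if $\int f\,\nabla^2_{zz}\varphi\in\mathcal{CP}_n$ for every test function $\varphi$.*

If $f$ is twice continuously differentiable, this means that $\nabla^2_{zz}f\in\mathcal{CP}_n$ everywhere.

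### 2.3. Sufficiency of the condition

**Theorem 1.** *A continuous function on $\mathcal D$ belongs to $\operatorname{cl}\mathcal L$ if and only if it is convex and has completely positive curvature.*

Sufficiency follows from a quantitative result. Let $\mathcal H$ be the cone of positive semidefinite $N\times N$ matrices whose $zz$-block is completely positive.

**Proposition 1.** *Let $f$ be twice continuously differentiable near $\mathcal D$, with $\nabla^2f\in\operatorname{int}\mathcal H$ on $\mathcal D$. There is a constant $c$, depending on $f$ and $\mathcal D$, with the following property. For every $\epsilon\in(0,1]$, some $g\in\mathcal L$ is a maximum of at most $c\,\epsilon^{-N/2}$ affine functions and satisfies $\|f-g\|\le\epsilon$.*

The exponent is optimal even without supermodularity. Indeed, $f$ is strongly convex, so every cell of an $\epsilon$-approximation has diameter $O(\sqrt\epsilon)$.

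The usual approximation by tangent planes does not control the directions of the jumps. We instead factor the Hessian near each point of a grid, which gives a local model that is a sum of one-dimensional convex functions. We then glue the local models by taking a maximum, a device familiar from Richberg (1968). The grid is chosen so that every crease created by the gluing also has an admissible jump.

## 3. Comparison with convex supermodular costs

Consider the following quadratic cost on a ring of five locations, where $z_6=z_1$:

$$
f_5(z)=\frac52\sum_{i=1}^5z_i^2+3\sum_{i=1}^5z_iz_{i+1}.\tag{3}
$$

**Theorem 2.** *For every $l\ge0$, we have $\operatorname{cl}\mathcal L=\mathcal C$ if and only if $n\le4$. On $\mathcal D=[-1,1]^5$, the function $f_5$ is strongly convex and supermodular, and $\|f_5-g\|\ge1/20$ for all $g\in\mathcal L$.*

The threshold comes from matrix theory. Every positive semidefinite $n\times n$ matrix with nonnegative entries is completely positive when $n\le4$, but not when $n\ge5$ (Maxfield and Minc 1962). Theorem 1 transfers this fact from single matrices to functions with varying Hessians.

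One might still hope to approximate the cost of uncertainty within a constant factor. For a distribution $\mathbb P$ on $\mathcal Z$, define the Jensen gap

$$
\Delta_f(\mathbb P)=\mathbb E_{\mathbb P}[f(\tilde z)]-f(\mathbb E_{\mathbb P}[\tilde z]).
$$

The next result rules this out, even if limits of linear programs are allowed.

**Proposition 2.** *Let $l=0$ and $n=5$. There is a smooth $f\in\mathcal C$ for which no $g\in\operatorname{cl}\mathcal L$ and no finite $\rho$ satisfy $\Delta_f(\mathbb P)\le\Delta_g(\mathbb P)\le\rho\,\Delta_f(\mathbb P)$ for all $\mathbb P$.*

## 4. Costs certified by the matrix condition

A program may be supermodular for its own data and still violate the matrix condition. We now ask whether auxiliary variables and constraints can always repair this.

### 4.1. At most two uncertain parameters

For $n=1$, the matrix condition always holds by Lemma 1. For $n=2$ and a fixed first-stage decision, a network reformulation suffices.

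**Theorem 3.** *If $l=0$ and $n\le2$, then $\mathcal S=\mathcal L$.*

For $n=2$, the proof writes every member of $\mathcal L$ as an affine function plus the value of a transshipment problem whose demands are nondecreasing affine functions of $z$. It applies the graph representation of two-variable submodular functions (Ishikawa 2003, Schlesinger and Flach 2006) to the conjugate of the cost.

### 4.2. Three or more uncertain parameters

Fix $x$ and put $c=v^0-Wx$. Define

$$
P=\{\eta\ge0\mid U^\top\eta=b\},\qquad \ell_\eta(z)=\eta^\top(Vz+c).
$$

By duality, $g(x,z)=\max_{\eta\in P}\ell_\eta(z)$ wherever $g$ is finite. Under the matrix condition, supermodularity survives when the dual variables are capped.

**Lemma 3.** *Suppose that the matrix condition holds and that $\{\eta\in P\mid \eta\le u\}$ is nonempty, where $u\in\mathbb R^r$. Then $\hat g(z)=\max\{\ell_\eta(z)\mid\eta\in P,\ \eta\le u\}$ is supermodular on $\mathbb R^n$.*

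We take $u$ to be the sum of three optimal dual solutions. Any capped solution $\eta$ then leaves a remainder $(u-\eta)/2$ that is again dual feasible. This gives a restriction on $g$ that no longer mentions the formulation.

**Proposition 3.** *Let $l=0$ and $\mathcal Z=[-2,0]\times[-1,2]^2$. Every $g\in\mathcal S$ satisfies*

$$
\begin{aligned}
&2g(0,1,-\tfrac12)+2g(0,-\tfrac12,1)+3g(-\tfrac43,1,1)\\
&\qquad\le 3g(0,1,1)+2g(0,0,0)+g(-2,2,-1)+g(-2,-1,2).
\end{aligned}\tag{4}
$$

Now consider

$$
f_3(z)=\max\bigl\{0,\ z_1+z_2,\ z_1+z_3,\ z_2+z_3-1,\ z_1+z_2+z_3+(z_2-1)^++(z_3-1)^+\bigr\}.
$$

It is a maximum of eight affine functions, so it has the form (1) with one variable and eight constraints.

**Theorem 4.** *On the box of Proposition 3, we have $f_3\in\mathcal L$ and $\|f_3-g\|\ge1/14$ for all $g\in\mathcal S$. Consequently, $\mathcal L\not\subseteq\operatorname{cl}\mathcal S$ for every $n\ge3$, every $l\ge 0$ and every $\mathcal D$.*

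This is consistent with the necessity of the matrix condition, which concerns given matrices and all data. Theorem 4 says that every formulation of $f_3$, or of any sufficiently close function, loses supermodularity for some other cost vector and right-hand side.

For a fixed first-stage decision, Theorems 2–4 give the following picture.

| Uncertain parameters | Relation between the classes |
|---|---|
| $n=1,2$ | $\operatorname{cl}\mathcal S=\operatorname{cl}\mathcal L=\mathcal C$ |
| $n=3,4$ | $\operatorname{cl}\mathcal S\subsetneq\operatorname{cl}\mathcal L=\mathcal C$ |
| $n\ge5$ | $\operatorname{cl}\mathcal S\subsetneq\operatorname{cl}\mathcal L\subsetneq\mathcal C$ |

## 5. Application: ambiguous covariances

Completely positive curvature yields worst-case distributions that convexity and supermodularity alone do not. Suppose that demand is Gaussian with mean $\mu$, and that the variance of every nonnegative aggregate of demands is bounded through a covariance matrix $\bar\Sigma$:

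$$
\mathcal F=\{\mathcal N(\mu,\Sigma)\mid \Sigma\succeq0,\ a^\top\Sigma a\le a^\top\bar\Sigma a\ \text{ for all }a\ge0\}.
$$

**Corollary 1.** *If $g(x,\cdot)$ in (1) is finite and supermodular on $\mathbb R^n$, then $\mathcal N(\mu,\bar\Sigma)$ maximizes $\mathbb E_{\mathbb P}[g(x,\tilde z)]$ over $\mathcal F$. The same conclusion fails for the convex supermodular cost $f_5$ with $\bar\Sigma=4I$.*

For smooth functions with completely positive Hessians, this Gaussian comparison is due to Arlotto and Scarsini (2009). What Lemma 2 adds is that it applies to every finite supermodular linear recourse. If the hypothesis holds for all $x$, the DRO problem over $\mathcal F$ reduces to a single stochastic program.

## 6. Conclusion

On a compact box, supermodular linear recourse approximates exactly the continuous convex costs with completely positive curvature. This is more restrictive than convex supermodularity from five uncertain parameters onward. The matrix condition imposes a further restriction from three parameters onward, and no reformulation removes it.

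Two questions are not settled here. Inequality (4) is only a necessary condition, and we do not have an intrinsic description of $\operatorname{cl}\mathcal S$ for $n\ge3$. In addition, Theorem 3 does not cover $n=2$ with $l\geq1$, where one formulation must reproduce the cost for all first-stage decisions.

## References

Arlotto, A., M. Scarsini. 2009. Hessian orders and multinormal distributions. *Journal of Multivariate Analysis* **100**(10) 2324–2330.

Baldwin, E., P. Klemperer. 2019. Understanding preferences: "Demand types", and the existence of equilibrium with indivisibilities. *Econometrica* **87**(3) 867–932.

Borgwardt, S., M. Brugger. 2022. Circuits in extended formulations. arXiv:2208.05467.

Chen, X., D. Z. Long, J. Qi. 2021. Preservation of supermodularity in parametric optimization: Necessary and sufficient conditions on constraint structures. *Operations Research* **69**(1) 1–12.

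Choné, P., H. Le Meur. 2001. Non-convergence result for conformal approximation of variational problems subject to a convexity constraint. *Numerical Functional Analysis and Optimization* **22** 529–547.

Gale, D., T. Politof. 1981. Substitutes and complements in network flow problems. *Discrete Applied Mathematics* **3** 175–186.

Granot, F., A. F. Veinott. 1985. Substitutes, complements and ripples in network flows. *Mathematics of Operations Research* **10**(3) 471–497.

Hall, M., M. Newman. 1963. Copositive and completely positive quadratic forms. *Proceedings of the Cambridge Philosophical Society* **59** 329–339.

Ishikawa, H. 2003. Exact optimization for Markov random fields with convex priors. *IEEE Transactions on Pattern Analysis and Machine Intelligence* **25**(10) 1333–1336.

Long, D. Z., J. Qi, A. Zhang. 2024. Supermodularity in two-stage distributionally robust optimization. *Management Science* **70**(3) 1394–1409.

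Maxfield, J. E., H. Minc. 1962. On the matrix equation $X'X=A$. *Proceedings of the Edinburgh Mathematical Society* **13** 125–129.

Natarajan, K., C.-P. Teo. 2017. On reduced semidefinite programs for second order moment bounds with applications. *Mathematical Programming* **161** 487–518.

Richberg, R. 1968. Stetige streng pseudokonvexe Funktionen. *Mathematische Annalen* **175** 257–286.

Rockafellar, R. T. 1969. The elementary vectors of a subspace of $R^N$. *Combinatorial Mathematics and Its Applications*. University of North Carolina Press, 104–127.

Schlesinger, D., B. Flach. 2006. Transforming an arbitrary minsum problem into a binary one. Technical report, TU Dresden.

Topkis, D. M. 1998. *Supermodularity and Complementarity*. Princeton University Press.

Zhou, B., R. Jiang, S. Shen. 2026. Supermodularity and submodularity in network interdiction. arXiv:2606.10345.

Živný, S., D. A. Cohen, P. G. Jeavons. 2009. The expressive power of binary submodular functions. *Discrete Applied Mathematics* **157**(15) 3347–3358.

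## Appendix. Proofs

### A.1. Proof of Lemma 1

If $\operatorname{rank}U=r$, there are no circuits and both conditions hold. Suppose that $\operatorname{rank}U<r$.

For a row set $\mathcal I$ as in the matrix condition, $\ker U_{\mathcal I}^\top$ is one-dimensional. Its generator, padded with zeros, is a circuit $\eta$. Every circuit arises in this way: delete one index from its support, extend the remaining rows to a row basis, and restore the index.

The column space of $U_{\mathcal I}$ is the orthogonal complement of $\eta_{\mathcal I}$. With $d=V^\top\eta$, the condition for $\mathcal I$ therefore says that $\beta\ge0$ and $d^\top\beta=0$ imply $d_i\beta_i=0$ for all $i$. This holds exactly when $d$ has no two entries of opposite sign. □

### A.2. Proof of Lemma 2

Let a crease $F$ separate cells with gradients $p$ and $p+d_F$. By continuity, $d_F$ is normal to $F$. By convexity, it points into the second cell. Integrating by parts once on $\mathcal D$ and once more on each cell gives (2).

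A smooth function on a box is supermodular if and only if its mixed second derivatives are nonnegative (Topkis 1998). By mollification, a continuous $g$ is therefore supermodular in $z$ for every $x$ if and only if

$$
\int g\,\partial_{z_i}\partial_{z_j}\varphi\ge0\quad\text{for all }i\ne j\text{ and all test functions }\varphi.\tag{5}
$$

If the $z$-part of every jump is of one sign, then (2) implies (5). Conversely, apply (5) to a test function that is positive at a relative interior point of $F$ and whose support meets no other crease. This shows that the $z$-part of $d_F$ is of one sign. □

### A.3. Proof of Proposition 1

Let $\mathcal K=\mathbb R^l\times\mathbb R^n_+$ and $K=N(N+1)/2$. We first recall that

$$
\mathcal H=\Bigl\{\textstyle\sum_{k\in[K]}d_kd_k^\top\Bigm| d_k\in\mathcal K\Bigr\};\tag{6}
$$

see Natarajan and Teo (2017). The inclusion $\supseteq$ is clear. For $H\in\mathcal H$, write $H_{zz}=BB^\top$ with $B\ge0$. Since $H\succeq0$, we have $H_{xz}=QH_{zz}$ for some $Q$, and

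$$
H=\begin{bmatrix}QB\\B\end{bmatrix}\begin{bmatrix}QB\\B\end{bmatrix}^\top+\begin{bmatrix}H_{xx}-QH_{zz}Q^\top&0\\0&0\end{bmatrix}.
$$

The Schur complement in the last matrix is positive semidefinite. Carathéodory's theorem then bounds the number of terms by $K$.

**Step 1: the grid.** There is an invertible $N\times N$ matrix $A$ such that

$$
A^\top s\in\operatorname{int}\mathcal K\cup-\operatorname{int}\mathcal K\qquad\text{for all nonzero }s\in\{-1,0,1\}^N.\tag{7}
$$

Indeed, the matrix whose $i$-th row is $2^i\mathbf 1^\top$ satisfies (7), because $\sum_i2^is_i\ne0$. Condition (7) is open, so we can perturb this matrix to an invertible one.

Choose a compact box $\mathcal D'$ that contains $\mathcal D$ in its interior and on which $\nabla^2f\in\operatorname{int}\mathcal H$. After scaling $A$ down, the function

$$
f_0(w)=f(w)-\|Aw\|^2
$$

satisfies $\nabla^2f_0\in\mathcal H$ on $\mathcal D'$. Fix the following constants:

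- $\gamma>0$ such that the ball of radius $\gamma$ around each vector in (7) lies in $\mathcal K\cup-\mathcal K$;
- $R=\max\{\|w\|\mid\|Aw\|_\infty\le1\}$;
- $\Lambda>0$ with $\Lambda^2\ge\operatorname{tr}\nabla^2f_0$ on $\mathcal D'$;
- $\theta>0$ with $K\theta^2\le1/2$ and $K\Lambda\theta\le\gamma$, and an integer $J\ge\Lambda R/\theta$.

For $h>0$, let $T_h$ be the set of $t\in\mathbb Z^N$ with $\|Aw/h-t\|_\infty\le1$ for some $w\in\mathcal D$. Put $w^t=hA^{-1}t$. For small $h$, all these points lie in $\mathcal D'$, and $|T_h|=O(h^{-N})$.

**Step 2: the local models.** Define

$$
\psi(s)=\max_{j\in\mathbb Z,\,|j|\le J}\bigl(j\theta s-\tfrac12j^2\theta^2\bigr)=\tfrac12s^2-\tfrac12\min_{j\in\mathbb Z,\,|j|\le J}(s-j\theta)^2 .
$$

Then $\psi(s)\le\min\{s^2/2,\,J\theta|s|\}$. For $|s|\le J\theta$, we have $\psi(s)\ge s^2/2-\theta^2/8$, and every subgradient of $\psi$ at $s$ is within $\theta/2$ of $s$.

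By (6), write $\nabla^2f_0(w^t)=\sum_{k\in[K]}d_{tk}d_{tk}^\top$ with $d_{tk}\in\mathcal K$. Then $\|d_{tk}\|\le\Lambda$. Set

$$
g_t(w)=f_0(w^t)+\nabla f_0(w^t)^\top(w-w^t)+h^2\sum_{k\in[K]}\psi\bigl(d_{tk}^\top(w-w^t)/h\bigr).
$$

Let $\rho_t(w)=\|Aw/h-t\|^2$. We claim that for all sufficiently small $h$, all $t\in T_h$ and all $w\in\mathcal D$:

(a) $g_t(w)-f_0(w)\le h^2\rho_t(w)/(N+3)$.

(b) If $\|Aw/h-t\|_\infty\le1$, then $g_t(w)-f_0(w)\ge-h^2/8$, and every subgradient of $g_t$ at $w$ is at distance less than $\gamma h$ from $\nabla f_0(w)$.

Let $q_t$ be the second-order Taylor polynomial of $f_0$ at $w^t$. Note that $g_t\le q_t$ and $h^2\rho_t(w)=\|A(w-w^t)\|^2$. By uniform continuity of $\nabla^2f_0$, there is $\delta_0>0$, independent of $h$ and $t$, such that (a) holds when $\|w-w^t\|\le\delta_0$. When $\|w-w^t\|>\delta_0$, convexity of $f_0$ gives

$$
g_t(w)-f_0(w)\le KJ\theta\Lambda\,h\,\|w-w^t\|.
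$$

This implies (a) for small $h$, since $A$ is invertible.

In case (b) we have $\|w-w^t\|\le Rh$, so every argument of $\psi$ lies in $[-J\theta,J\theta]$. Hence $g_t(w)\ge q_t(w)-h^2/16$, and the subgradients of $g_t$ at $w$ are within $\gamma h/2$ of $\nabla q_t(w)$. Uniformly over such $t$ and $w$, we have $q_t(w)-f_0(w)=o(h^2)$ and $\nabla q_t(w)-\nabla f_0(w)=o(h)$. This proves (b).

**Step 3: gluing.** Define the polyhedral functions

$$
G_t(w)=g_t(w)+2h\,t^\top Aw-h^2\|t\|^2,\qquad g=\max_{t\in T_h}G_t .
$$

Then $G_t-f=g_t-f_0-h^2\rho_t$, so (a) gives $g\le f$ on $\mathcal D$.

Fix $w\in\mathcal D$, and obtain $t^*$ by rounding each coordinate of $Aw/h$ to a nearest integer. Then $\rho_{t^*}(w)\le N/4$, and (b) gives

$$
G_{t^*}(w)-f(w)\ge-h^2\bigl(\rho_{t^*}(w)+\tfrac18\bigr).\tag{8}
$$

Thus $\|f-g\|\le(N/4+1/8)h^2$.

If $\|Aw/h-t\|_\infty\ge1$, then $\rho_t(w)\ge\rho_{t^*}(w)+3/4$. By (a),

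$$
G_t(w)-f(w)\le-h^2\Bigl(1-\frac1{N+3}\Bigr)\bigl(\rho_{t^*}(w)+\tfrac34\bigr)\le-h^2\bigl(\rho_{t^*}(w)+\tfrac12\bigr).
$$

Comparing with (8), every $t$ with $G_t(w)=g(w)$ satisfies $\|Aw/h-t\|_\infty<1$. Any two such indices therefore differ by a vector in $\{-1,0,1\}^N$.

**Step 4: the jumps.** Let $w$ be a relative interior point of a crease of $g$, so that $g=\max\{\ell,\ell'\}$ near $w$. Here $\ell$ and $\ell'$ are affine pieces of some $G_t$ and $G_{t'}$, both of which attain the maximum at $w$.

If $t=t'$, then $g=G_t$ near $w$. The crease then lies in a hyperplane normal to some $d_{tk}$, so its jump is parallel to $d_{tk}\in\mathcal K$.

If $t\ne t'$, then (b) shows that the jump is $2hA^\top(t-t')+e$ with $\|e\|<2\gamma h$. By Step 3 and the choice of $\gamma$, it lies in $\mathcal K\cup-\mathcal K$.

Hence $g\in\mathcal L$ by Lemma 2. It has at most $|T_h|(2J+1)^K=O(h^{-N})$ affine pieces. Taking $h$ to be a sufficiently small multiple of $\sqrt\epsilon$ completes the proof. □

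### A.4. Proof of Theorem 1

By Lemma 2, every member of $\mathcal L$ has completely positive curvature. This property and convexity pass to uniform limits, because $\mathcal{CP}_n$ is closed.

Conversely, let $f$ be continuous and convex with completely positive curvature, and let $w^0$ be the center of $\mathcal D$. The function $f(w^0+(1-\delta)(w-w^0))$ has the same properties on a larger box, and it tends to $f$ uniformly on $\mathcal D$ as $\delta\downarrow0$. Convolve it with a smooth probability density of small support. The result is smooth and convex near $\mathcal D$, and its Hessian lies in $\mathcal H$ by Definition 1.

The cone $\mathcal H$ has nonempty interior, since the matrices $dd^\top$ with $d\in\mathcal K$ span the symmetric matrices. Add $\delta\,w^\top H_0w$ for a fixed $H_0\in\operatorname{int}\mathcal H$. We obtain functions arbitrarily close to $f$ to which Proposition 1 applies. □

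### A.5. Proof of Theorem 2

For $f\in\mathcal C$, the matrix $\int f\,\nabla^2_{zz}\varphi$ is positive semidefinite by convexity, and it has nonnegative entries by (5). For $n\le4$, it is therefore completely positive (Maxfield and Minc 1962). Since $\mathcal C$ is closed, Theorem 1 gives $\operatorname{cl}\mathcal L=\mathcal C$.

Let $E$ be the adjacency matrix of the five-cycle and let $\phi=(1+\sqrt5)/2$. The eigenvalues of $E$ are $2$, with eigenvector $\mathbf 1$, and $\phi-1$ and $-\phi$, each twice. The Horn matrix

$$
M=\mathbf 1\mathbf 1^\top-2E
$$

is copositive (Hall and Newman 1963). The Hessian $5I+3E$ of $f_5$ has nonnegative entries, and it is positive definite because $3\phi<5$. However,

$$
\langle M,5I+3E\rangle=25-30=-5.
$$

So this Hessian is not completely positive. Principal submatrices of completely positive matrices are completely positive. Theorem 1 thus shows that $f_5(z_1,\dots,z_5)\in\mathcal C\setminus\operatorname{cl}\mathcal L$ whenever $n\ge5$.

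For the explicit bound, let $\varphi(z)=\prod_i\varphi_1(z_i)$, where $\varphi_1$ is a smooth probability density obtained by slightly contracting and mollifying $(1-|s|)^+$. For any $\delta>0$, we can arrange that $\int|\varphi_1''|\le4+\delta$ and $(\int|\varphi_1'|)^2\le4+\delta$. All 25 entries of $M$ are $\pm1$. For $g\in\mathcal L$, it follows that

$$
5\le\Bigl\langle M,\int(g-f_5)\nabla^2\varphi\Bigr\rangle\le25(4+\delta)\|g-f_5\|.
$$

Let $\delta\downarrow0$. □

### A.6. Proof of Proposition 2

For $u\in\mathbb R^3$ and small $v\in\mathbb R^2$, let $Y(v)=I+v_1\operatorname{diag}(1,2,3)+v_2\mathbf 1\mathbf 1^\top$ and

$$
\bar f(u,v)=\tfrac12u^\top Y(v)^{-1}u=\max_{\xi\in\mathbb R^3}\bigl\{\xi^\top u-\tfrac12\xi^\top Y(v)\xi\bigr\}.
$$

This function is smooth and convex near the origin. Its Hessian at the origin is $\operatorname{diag}(1,1,1,0,0)$.

In the notation of A.5, the matrix $H=\phi I+E+\frac14\mathbf 1\mathbf 1^\top$ is positive semidefinite of rank three and has positive entries. Moreover, $\langle M,H\rangle=5\phi-35/4<0$. Choose an invertible $T$ with $T^\top\operatorname{diag}(1,1,1,0,0)\,T=H$. Let $z^0$ be the center of $\mathcal Z$, and put $f(z)=\bar f(\tau T(z-z^0))$. For small $\tau>0$, the Hessian of $f$ has positive entries and satisfies $\langle M,\nabla^2f\rangle<0$ throughout $\mathcal Z$. In particular, $f\in\mathcal C$.

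Suppose that $g\in\operatorname{cl}\mathcal L$ and $\rho$ satisfy the stated inequalities. Two-point distributions show that $g-f$ and $\rho f-g$ are convex. The distributional Hessian of $g$ is therefore bounded, so $g$ has a Lipschitz gradient in the interior of $\mathcal Z$. Let $\bar g$ be $g$ in the coordinates $(u,v)=\tau T(z-z^0)$.

The map $(\xi,v)\mapsto(Y(v)\xi,v)$ is a diffeomorphism on a product of small balls around the origin. For fixed $\xi$, its image is a relatively open convex piece of an affine plane, which we call a leaf. On a leaf, $\bar f=\frac12\xi^\top Y(v)\xi$ is affine. Hence $\bar g$ is both convex and concave there, and so it is affine. A differentiable convex function has constant gradient on any relatively open convex set on which it is affine. Thus $\nabla\bar f$ and $\nabla\bar g$ are constant on leaves. In particular,

$$
\nabla_u\bar g(u,v)=\Psi(Y(v)^{-1}u),\qquad\text{where }\Psi(\xi)=\nabla_u\bar g(\xi,0).
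$$

At almost every $\xi$, the Lipschitz map $\Psi$ has a Jacobian $S$. Then $\nabla_{uu}^2\bar g(Y(v)\xi,v)=SY(v)^{-1}$, which must be symmetric for all small $v$. Taking $v=0$ shows that $S$ is symmetric, and it follows that $S$ commutes with every $Y(v)$. Commuting with $\operatorname{diag}(1,2,3)$ makes $S$ diagonal. Commuting with $\mathbf 1\mathbf 1^\top$ then gives $S=\lambda I$ for a scalar $\lambda=\lambda(\xi)$.

At almost every point near the origin, the symmetric matrix $\nabla^2\bar g-\lambda\nabla^2\bar f$ therefore has a zero $uu$-block. It also annihilates the directions of the leaf, which are complementary to the $u$-space. Hence it is zero. Convexity of $\bar g-\bar f$ gives $\lambda\ge1$.

It follows that $\langle M,\nabla^2g\rangle<0$ almost everywhere near $z^0$. Integrating against a nonzero test function supported there contradicts Theorem 1. □

### A.7. Proof of Theorem 3

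The case $n=1$ follows from Lemma 1. Let $n=2$ and $g\in\mathcal L$, and define $g^*(p)=\max_{z\in\mathcal Z}\{p^\top z-g(z)\}$. The function $p_1z_1+p_2z_2-g(z_1,-z_2)$ is jointly supermodular in $(p,z)$. Maximizing a supermodular function over some of its variables in a box preserves supermodularity (Topkis 1998, Theorem 2.7.6). Hence $g^*(p_1,-p_2)$ is supermodular, so $g^*$ is submodular.

Let $\alpha_0<\dots<\alpha_I$ and $\beta_0<\dots<\beta_J$ list the first and second partial derivatives of $g$ on its cells. Put $\Gamma_{ij}=-g^*(\alpha_i,\beta_j)$. Then

$$
g(z)=\max_{i,j}\{\alpha_iz_1+\beta_jz_2+\Gamma_{ij}\}\quad\text{on }\mathcal Z,\tag{9}
$$

because every term is a minorant of $g$ and every affine piece of $g$ appears. For $i,j\ge1$, define

$$
\begin{aligned}
\delta_{00}(z)&=\alpha_0z_1+\beta_0z_2+\Gamma_{00},\\
\delta_{i0}(z)&=(\alpha_i-\alpha_{i-1})z_1+\Gamma_{i0}-\Gamma_{i-1,0},\\
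\delta_{0j}(z)&=(\beta_j-\beta_{j-1})z_2+\Gamma_{0j}-\Gamma_{0,j-1},\\
\delta_{ij}(z)&=\Gamma_{ij}-\Gamma_{i-1,j}-\Gamma_{i,j-1}+\Gamma_{i-1,j-1}\ \ge0 .
\end{aligned}
$$

Let $\mathcal G$ be the grid $\{0,\dots,I\}\times\{0,\dots,J\}$ without $(0,0)$, ordered componentwise. Consider the program

$$
\begin{aligned}
\min\quad&y_0+\sum_{k\in\mathcal G}y_k\\
\text{s.t.}\quad&y_0\ge\delta_{00}(z),\\
&y_k+\sum_{k'<k}y_{k'k}-\sum_{k'>k}y_{kk'}\ge\delta_k(z),&&k\in\mathcal G,\\
&y_k\ge0,&&k\in\mathcal G,\\
&y_{k'k}\ge0,&&k',k\in\mathcal G,\ k'<k .
\end{aligned}\tag{10}
$$

Its dual maximizes $\delta_{00}(z)+\sum_k\pi_k\delta_k(z)$ over order-reversing $\pi\in[0,1]^{\mathcal G}$. Each such $\pi$ is a convex combination of indicators of down-sets, so some down-set is optimal.

Let $i$ and $j$ be the extents of this down-set along the two axes. Completing it to the rectangle with corner $(i,j)$ adds only nonnegative terms. On that rectangle, the dual objective telescopes to $\alpha_iz_1+\beta_jz_2+\Gamma_{ij}$. Every such rectangle is a down-set, so (9) shows that the value of (10) is $g(z)$.

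It remains to check the matrix condition. A vector in $\ker U^\top$ has entry $0$ on the first row, arbitrary entries $\pi_k$ on the demand rows, and entries $-\pi_k$ and $\pi_{k'}-\pi_k$ on the nonnegativity rows. If $\pi$ has entries of both signs, then replacing $\pi$ by $\pi^+$ gives a nonzero kernel vector with strictly smaller support. Thus $\pi$ is of one sign for every circuit $\eta$. Since $\nabla\delta_k\ge0$ for $k\in\mathcal G$, the vector $V^\top\eta=\sum_k\pi_k\nabla\delta_k$ is also of one sign. Lemma 1 completes the proof. □

### A.8. Proof of Lemma 3

Let $\eta$ and $\eta'$ attain $\hat g(z)$ and $\hat g(z')$. The vector $\eta'-\eta\in\ker U^\top$ is a sum of circuits whose nonzero entries have the same signs as the corresponding entries of $\eta'-\eta$ (Rockafellar 1969). By Lemma 1, we can group these circuits as

$$
\eta'-\eta=\gamma_1+\gamma_2,\qquad V^\top\gamma_1\ge0\ge V^\top\gamma_2 .
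$$

Each coordinate of $\eta+\gamma_1$ and of $\eta+\gamma_2$ lies between those of $\eta$ and $\eta'$. Both vectors therefore belong to $P$ and are at most $u$. Finally,

$$
\begin{aligned}
&\ell_{\eta+\gamma_1}(z\vee z')+\ell_{\eta+\gamma_2}(z\wedge z')-\ell_\eta(z)-\ell_{\eta'}(z')\\
&\qquad=\gamma_1^\top V\bigl((z\vee z')-z'\bigr)+\gamma_2^\top V\bigl((z\wedge z')-z'\bigr)\ge0 .
\end{aligned}
$$

□

### A.9. Proof of Proposition 3

Take a formulation of $g$ that satisfies the matrix condition. Let $\eta^1,\eta^2,\eta^3\in P$ be optimal at $(0,1,-\frac12)$, $(0,-\frac12,1)$ and $(-\frac43,1,1)$, respectively, and write $\ell_i=\ell_{\eta^i}$. Define $\hat g$ as in Lemma 3 with $u=\eta^1+\eta^2+\eta^3$. Then $\ell_i\le\hat g\le g$ on $\mathcal Z$.

Let $\eta$ attain $\hat g(0,2,2)$. Since $(u-\eta)/2\in P$, we have

$$
\sum_{i=1}^3\ell_i(0,0,0)-\ell_\eta(0,0,0)\le2g(0,0,0).
$$

Since $\ell_\eta$ is affine,

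$$
\hat g(0,2,2)+\ell_\eta(0,0,0)=2\ell_\eta(0,1,1)\le2g(0,1,1).
$$

Supermodularity of $\hat g$ and the bounds $\ell_i\le\hat g\le g$ give three more inequalities:

$$
\begin{aligned}
\hat g(0,2,1)+\hat g(0,1,2)&\le\hat g(0,2,2)+g(0,1,1),\\
\ell_1(0,2,-1)+\ell_3(-2,2,1)&\le\hat g(0,2,1)+g(-2,2,-1),\\
\ell_2(0,-1,2)+\ell_3(-2,1,2)&\le\hat g(0,1,2)+g(-2,-1,2).
\end{aligned}
$$

Add these five inequalities. The terms in $\hat g$ and $\ell_\eta$ cancel, and the right-hand side becomes that of (4). As the $\ell_i$ are affine, the left-hand side equals

$$
2\ell_1(0,1,-\tfrac12)+2\ell_2(0,-\tfrac12,1)+3\ell_3(-\tfrac43,1,1).
$$

By the choice of the $\eta^i$, this is the left-hand side of (4). □

### A.10. Proof of Theorem 4

Label the eight affine pieces of $f_3$ by their gradients:

$$
\begin{gathered}
\ell_{000}=0,\quad\ell_{110}=z_1+z_2,\quad\ell_{101}=z_1+z_3,\quad\ell_{011}=z_2+z_3-1,\quad \ell_{111}=z_1+z_2+z_3,\\
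\ell_{121}=\ell_{111}+z_2-1,\qquad\ell_{112}=\ell_{111}+z_3-1,\qquad\ell_{122}=\ell_{111}+z_2+z_3-2 .
\end{gathered}
$$

Take $z,z'\in\mathcal Z$, and put $z^\wedge=z\wedge z'$ and $z^\vee=z\vee z'$. It suffices to show that $\ell(z)+\ell'(z')\le f_3(z^\wedge)+f_3(z^\vee)$ for any two pieces $\ell$ and $\ell'$.

If $\nabla\ell\le\nabla\ell'$, then $\ell(z)+\ell'(z')\le\ell(z^\wedge)+\ell'(z^\vee)$, because $z-z^\wedge=z^\vee-z'\ge0$. The reverse order is symmetric. Exactly four pairs of pieces have unordered gradients, and for them

$$
\begin{aligned}
\ell_{110}(z)+\ell_{011}(z')&\le\ell_{000}(z^\wedge)+\ell_{121}(z^\vee),\\
\ell_{101}(z)+\ell_{011}(z')&\le\ell_{000}(z^\wedge)+\ell_{112}(z^\vee),\\
\ell_{121}(z)+\ell_{112}(z')&\le\ell_{111}(z^\wedge)+\ell_{122}(z^\vee),\\
\ell_{110}(z)+\ell_{101}(z')&\le\ell_{000}(z^\wedge)+\ell_{111}(z^\vee).
\end{aligned}
$$

The last inequality uses $z_1^\wedge\le0$. Hence $f_3\in\mathcal L$.

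The values of $f_3$ at the three points on the left of (4) are $1,1,1$. Its values at the four points on the right are $2,0,0,0$. The two sides are therefore $7$ and $6$. The coefficients in (4) sum to $14$, so Proposition 3 gives $\|f_3-g\|\ge1/14$ for all $g\in\mathcal S$.

For general $n\geq 3$, $l$ and $\mathcal D$, translate and positively rescale the first three coordinates of $z$, and regard $f_3$ as constant in the other variables. This gives a member of $\mathcal L$. Changing coordinates in this way and fixing the other variables only rescales or deletes columns of $V$ and changes $v^0$. By Lemma 1, these operations preserve the matrix condition. The same lower bound therefore applies. □

### A.11. Proof of Corollary 1

The function $g(x,\cdot)$ is polyhedral and hence Lipschitz on $\mathbb R^n$. Its mollifications $g_\delta$ converge to it uniformly and have bounded first and second derivatives. By Lemma 2, applied on large boxes, $\nabla^2g_\delta\in\mathcal{CP}_n$ everywhere.

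For $\mathcal N(\mu,\Sigma)\in\mathcal F$, the matrix $\bar\Sigma-\Sigma$ is copositive. With $\Sigma_t=(1-t)\Sigma+t\bar\Sigma$, the Gaussian interpolation formula gives

$$
\mathbb E_{\mathcal N(\mu,\bar\Sigma)}[g_\delta]-\mathbb E_{\mathcal N(\mu,\Sigma)}[g_\delta]=\frac12\int_0^1\mathbb E_{\mathcal N(\mu,\Sigma_t)}\bigl[\langle\bar\Sigma-\Sigma,\nabla^2g_\delta\rangle\bigr]\,dt\ge0 .
$$

Letting $\delta\downarrow0$ proves the first claim.

For the second claim, take $\Sigma=4I-M$ with $M$ as in A.5. The largest eigenvalue of $M$ is $1+\sqrt5<4$ and $M$ is copositive, so $\mathcal N(\mu,\Sigma)\in\mathcal F$. Under this distribution, the expectation of $f_5$ exceeds its expectation under $\mathcal N(\mu,4I)$ by $-\frac12\langle M,5I+3E\rangle=5/2$. □
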